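# Universal Off-Policy Consistency from a Single Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Judging a new policy from logged data may require the whole distribution of its returns. The universal off-policy estimator (UnO) of Chandak et al. rests on the theorem that an importance-weighted empirical CDF is unbiased and, almost surely, uniformly consistent. We give a short, self-contained proof of this theorem in its full generality, including varying behavior policies, partial observability, non-Markovian dynamics, and returns with atoms. A deterministic inequality bounds the worst-case error by an integral of the fourth power of the error, and one expansion of that fourth power finishes the proof. No law of large numbers, grid of key points, symmetrization, or concentration inequality is used.

## 1 Introduction

Before a policy is deployed, one may want to know its median return, its variance, and the size of its worst losses. Chandak et al. [1] obtain all of these from a single off-policy estimate of the cumulative distribution function (CDF) of returns. Their main result [1, Theorem 1] says that this estimate is unbiased and converges uniformly with probability one. Unbiasedness is a change of measure, and convergence at one fixed point follows from a fourth-moment calculation. The remaining work lies in controlling all points together.

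This suggests a question: *Can the calculation that gives convergence at one point give uniform convergence directly?*

**Prior Work:** The proof in [1] adapts the classical Glivenko–Cantelli argument [2, 3]. It applies Kolmogorov's strong law for non-identically distributed variables to the estimator, and again to its left limits. It then builds a quantile grid that accommodates jumps, bounds the error from both sides between grid points, and refines the grid. The other standard route to such theorems is symmetrization, which needs a second sample, random signs, and a maximal inequality.

Huang et al. [4, 5] prove finite-sample uniform bounds of order $n^{-1/2}$ for data from one behavior policy. Hultberg et al. [6] obtain time-uniform bands for dependent data from supermartingales on random partitions. These works aim at quantitative guarantees that we do not attempt. For the classical theorem there is also a report by Athreya [7], whose text we have not seen and cannot compare with ours.

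Our ingredients have classical sources. Summing fourth moments is Cantelli's method for the strong law [8]. Lemma 1 is a variant of the comparison between the Kolmogorov and Cramér–von Mises distances, familiar for continuous CDFs from minimum-distance estimation (see, e.g., [9]). Integrating against the pooled distribution goes back to Lehmann's two-sample test [10, 11]. The change of measure is standard importance sampling [12]. What we contribute is their combination into a proof of the theorem.

**Contributions:**

**A.** We prove [1, Theorem 1] using **(A.1)** one deterministic inequality, which treats atoms, both signs of the error, and unnormalized weights without separate cases, and **(A.2)** one fourth-moment calculation. Only basic facts of integration are assumed.

**B.** The same lines give an explicit bound on the uniform error at every sample size.

**Limitations:** That bound has order $n^{-2/5}$, so it is no substitute for the sharper bands cited above. Like [1], the proof works with bounded importance ratios. Appendix B determines what happens without this bound.

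**Notation:** We use the general setting of [1, Appendix D]. A complete trajectory is $H=(S_t,O_t,\widetilde O_t,A_t,R_t)_{t=0}^T$, with return $g(H)=\sum_{t=0}^T\gamma^tR_t$. The behavior policy $\beta_i$ draws actions from $\beta_i(\cdot\mid O_t)$, and the evaluation policy $\pi$ draws them from $\pi(\cdot\mid\widetilde O_t)$. These are mass functions, or densities for a common reference measure. Every other variable is drawn from a kernel that may depend on the whole past but is the same for all policies.

Let $H_i$ be a trajectory under $\beta_i$ and let $H_\pi$ be one under $\pi$. Write $G_i=g(H_i)$ and $F_\pi(\nu)=\Pr(g(H_\pi)\le\nu)$. With the convention $0/0=0$, the importance ratio of $H_i$ and the UnO estimator are

$$
\rho_i=\prod_{t=0}^T\frac{\pi(A_t\mid\widetilde O_t)}{\beta_i(A_t\mid O_t)},
\qquad
\hat F_n(\nu)=\frac1n\sum_{i=1}^n\rho_i\mathbf 1_{\{G_i\le\nu\}}.
$$

**Assumption 1.** *The trajectories $H_1,H_2,\dots$ are independent. There is an $\varepsilon>0$ such that $\beta_i(a\mid o)<\varepsilon$ implies $\pi(a\mid\tilde o)=0$, for every $i$, every action $a$, and every pair $(o,\tilde o)$ that can occur together.*

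As in [1, Appendices B.1 and D], the assumption is understood to supply a constant $M\ge1$ with $\rho_i\le M$ for all $i$. This is automatic for discrete actions, where $\rho_i\le\varepsilon^{-(T+1)}$, and whenever $\pi$ has a bounded density.

## 2 Idea Summary

The error $\hat F_n-F_\pi$ starts at zero, and it can change only as fast as $\hat F_n+F_\pi$ gains mass. If it reaches size $d$, it must therefore have size at least $d/2$ on a set of pooled mass at least $d/2$. A large *supremum* thus forces a large *integral* against $\mathrm d\hat F_n+\mathrm dF_\pi$.

The expectation of this integral is easy to bound. The $\mathrm dF_\pi$ part involves the error at fixed points. The $\mathrm d\hat F_n$ part involves the error at the returns $G_i$, each of which becomes a fixed point once we condition on one trajectory.

## 3 Unbiasedness and Uniform Consistency of UnO

By a *distribution function* we mean $x\mapsto\mu((-\infty,x])$ for a finite Borel measure $\mu$ on $\mathbb R$. The total mass is arbitrary, so $\hat F_n$ qualifies. The proofs of the next two results are in Appendix A.

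**Lemma 1.** *Any two distribution functions $U$ and $V$ satisfy*

$$
\sup_{\nu\in\mathbb R}|U(\nu)-V(\nu)|^5\le32\int(U-V)^4\,\mathrm d(U+V).
$$

**Remark 1.** Pooling is what takes care of atoms. If $U$ and $V$ correspond to unit masses at $0$ and $1$, respectively, then the supremum is $1$ while $\int(U-V)^4\,\mathrm dV=0$.

Let $\Delta_n=\sup_{\nu}|\hat F_n(\nu)-F_\pi(\nu)|$. By right-continuity this is a supremum over the rationals, so it is measurable.

**Theorem 1.** *Under Assumption 1,*

$$
\forall\nu\in\mathbb R,\quad\mathbb E\big[\hat F_n(\nu)\big]=F_\pi(\nu),
\qquad\text{and}\qquad
\Delta_n\xrightarrow{\text{a.s.}}0.
$$

*Moreover, $\mathbb E[\Delta_n^5]\le(4M)^4/n^2$ for every $n\ge1$.*

## 4 Weighted Estimates and High-Confidence Bounds

The other consistency and coverage guarantees in [1] follow quickly from Theorem 1.

**Weighted Importance Sampling:** Let $\bar\rho_n=\frac1n\sum_{i=1}^n\rho_i=\hat F_n(\infty)$, so that $|\bar\rho_n-1|\le\Delta_n$. Once $\Delta_n<1$, the normalized estimator $\bar F_n=\hat F_n/\bar\rho_n$ is defined, and

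$$
|\bar F_n-\hat F_n|=\bar F_n\,|1-\bar\rho_n|\le\Delta_n.
$$

Hence $\sup_\nu|\bar F_n(\nu)-F_\pi(\nu)|\le2\Delta_n\to0$ almost surely, which is the consistency claim of [1, Property 1].

**Confidence Bands:** Theorems 2–4 of [1] use only unbiasedness. Their proofs are already direct, and we recall them without change. Intervals for $F_\pi$ at finitely many points, with failure rates summing to at most $\delta$, hold together with probability at least $1-\delta$. On that event, monotonicity places $F_\pi$ in the resulting band. Every parameter $\psi(F_\pi)$ then lies between the infimum and supremum of $\psi$ over the band. Likewise, every CDF within uniform distance $\epsilon$ of $F_\pi$ lies in the band widened by $\epsilon$.

## 5 Conclusion

The fourth-moment calculation behind pointwise consistency also gives uniform consistency, once it is integrated against the sum of the true and estimated distributions. Taking $\rho_i=1$ gives a proof of the classical Glivenko–Cantelli theorem for an arbitrary law on the real line.

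## References

[1] Y. Chandak, S. Niekum, B. C. da Silva, E. Learned-Miller, E. Brunskill, and P. S. Thomas. Universal off-policy evaluation. *NeurIPS*, 2021. arXiv:2104.12820.

[2] V. Glivenko. Sulla determinazione empirica delle leggi di probabilità. *Giorn. Ist. Ital. Attuari*, 4, 1933.

[3] F. P. Cantelli. Sulla determinazione empirica delle leggi di probabilità. *Giorn. Ist. Ital. Attuari*, 4, 1933.

[4] A. Huang, L. Leqi, Z. C. Lipton, and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. arXiv:2104.08977, 2021.

[5] A. Huang, L. Leqi, Z. C. Lipton, and K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. arXiv:2209.10444, 2022.

[6] B. Hultberg, D. Zachariah, and A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.

[7] K. Athreya. A simple proof of the Glivenko–Cantelli theorem. Cornell ORIE Technical Report 1376, 2003.

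[8] F. P. Cantelli. Sulla probabilità come limite della frequenza. *Atti Accad. Naz. Lincei*, 26, 1917.

[9] K. Choi and W. G. Bulgren. An estimation procedure for mixtures of distributions. *J. Roy. Statist. Soc. B*, 30, 1968.

[10] E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.*, 22, 1951.

[11] L. H. Wegner. Properties of some two-sample tests based on a particular measure of discrepancy. *Ann. Math. Statist.*, 27, 1956.

[12] D. Precup, R. S. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

## Appendix A: Proofs for the Main Results

**Proof of Lemma 1.** Put $D=U-V$ and $S=U+V$, and fix $\nu$ with $d=|D(\nu)|>0$. Let $a\le\nu$ be the smallest point with $S(a)\ge S(\nu)-d/2$. It exists because $S$ is right-continuous, $S(-\infty)=0$, and $S(\nu)\ge d$. By minimality of $a$, the interval $[a,\nu]$ has $\mathrm dS$-mass at least $d/2$. For $x$ in this interval, monotonicity of $U$ and $V$ gives

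$$
|D(\nu)-D(x)|\le S(\nu)-S(x)\le d/2,
$$

so $|D(x)|\ge d/2$. Therefore $\int D^4\,\mathrm dS\ge(d/2)^5$. ∎

**Proof of Theorem 1.**

**Part 1 (Unbiasedness).** For measurable $f\ge0$, write $\mathbb E[\rho_if(H_i)]$ as an iterated integral over the successive coordinates of $H_i$. Each action contributes the factor $\beta_i\cdot(\pi/\beta_i)=\pi$. By Assumption 1, this identity also holds where $\beta_i=0$. The other kernels do not depend on the policy, so

$$
\mathbb E[\rho_if(H_i)]=\mathbb E[f(H_\pi)].\tag{1}
$$

In particular, $\mathbb E[\rho_i]=1$ and $\mathbb E[\rho_i\mathbf 1_{\{G_i\le\nu\}}]=F_\pi(\nu)$. Averaging over $i$ proves unbiasedness.

**Part 2 (Uniform Consistency).** Let $D_n=\hat F_n-F_\pi$. For fixed $x$, we have $nD_n(x)=\sum_{j=1}^nY_j$, where the variables

$$
Y_j=\rho_j\mathbf 1_{\{G_j\le x\}}-F_\pi(x)
$$

are independent and centered, with $|Y_j|\le M$.

Fix one trajectory, $H_i=h$, and expand $(\sum_jY_j)^4$. A term has mean zero if some index other than $i$ occurs in it exactly once. Every other term contains one index four times, two indices twice each, or $i$ once and another index three times. There are

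$$
n+3n(n-1)+4(n-1)\le4n^2
$$

such terms, each at most $M^4$. Thus, for every $x$, $i$, and $h$,

$$
\mathbb E\big[D_n(x)^4\mid H_i=h\big]\le\frac{4M^4}{n^2}.\tag{2}
$$

Averaging (2) over $h$ gives $\mathbb E[D_n(x)^4]\le4M^4/n^2$. Choosing $x=g(h)$ and multiplying by $\rho_i$ before averaging gives $\mathbb E[\rho_iD_n(G_i)^4]\le4M^4/n^2$, since $\mathbb E[\rho_i]=1$.

The measure $\mathrm d\hat F_n$ is the sum of the point masses $\rho_i/n$ at $G_i$. Lemma 1 and Tonelli's theorem therefore yield

$$
\mathbb E[\Delta_n^5]\le32\left(\int\mathbb E\big[D_n(x)^4\big]\,\mathrm dF_\pi(x)+\frac1n\sum_{i=1}^n\mathbb E\big[\rho_iD_n(G_i)^4\big]\right)\le\frac{256M^4}{n^2}.
$$

So $\sum_n\Delta_n^5$ has finite expectation and is almost surely finite. Hence $\Delta_n\to0$ almost surely. ∎

## Appendix B: Extended Discussion of Bounded Ratios

This appendix is not needed for Theorem 1. If $\pi$ has an unbounded density, the implication in Assumption 1 does not by itself bound the ratios, and the proof in [1] does not apply. Identity (1), and hence unbiasedness, still holds. Consistency has the following exact criterion.

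**Property 1.** *Suppose that Assumption 1 holds, without the bound $M$. Then $\Delta_n\to0$ almost surely if and only if $\bar\rho_n\to1$ almost surely.*

*Proof.* Necessity follows from $|\bar\rho_n-1|\le\Delta_n$.

For sufficiency, let $W(h)=\prod_{t=0}^T(\pi(a_t\mid\tilde o_t)/\varepsilon)$, so that $\rho_i\le W(H_i)<\infty$. Fix an integer $m\ge1$. Replace $\rho_i$ by $\rho_i\mathbf 1_{\{W(H_i)\le m\}}$, and replace $F_\pi(\nu)$ by $\Pr(g(H_\pi)\le\nu,\ W(H_\pi)\le m)$. By (1), the truncated estimator is unbiased for the truncated target. The mean weights and the target's mass are at most one, so Part 2 applies with $M=m$. The truncated error therefore tends to zero uniformly, almost surely.

The mass removed from the target is $p_m=\Pr(W(H_\pi)>m)$. Since $\bar\rho_n\to1$, the mass removed from the estimator tends to $1-(1-p_m)=p_m$. Hence $\limsup_n\Delta_n\le2p_m$ almost surely. Letting $m\to\infty$ finishes the proof. ∎

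With a single behavior policy, the ratios are i.i.d. with mean one, so the criterion holds by the usual strong law. With varying policies it can fail, as the following example shows.

Take $T=0$, one state, and action set $(0,2]$. On $(0,1]$, let

$$
\pi(a)=\frac1{a\log^2(e/a)},\qquad\beta_i(a)=\max\left\{\frac{\pi(a)}{2i},\frac14\right\}.
$$

Here $\int_0^x\pi(a)\,\mathrm da=1/\log(e/x)$, so $\pi$ has all its mass on $(0,1]$. The policy $\beta_i$ has mass at most $3/4$ there, and we spread the remainder uniformly on $(1,2]$. The implication in Assumption 1 holds with $\varepsilon=1/4$.

For large $i$, we have $\pi\ge i/2$ on $(0,i^{-2}]$, so $\rho_i=2i$ on that interval. Its probability under $\beta_i$ is $1/(2i(1+2\log i))$, and these probabilities have a divergent sum. By the second Borel–Cantelli lemma, almost surely $\rho_n=2n$, and hence $\bar\rho_n\ge2$, for infinitely many $n$. The boundedness used in [1] and in Theorem 1 therefore cannot simply be dropped.
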